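# Additive functional regression without truncation: with $d$ Gaussian predictor functions, the worst-case loss is a polynomial of degree $d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Müller and Park proposed a regression model that is additive in the principal component scores of $d\ge2$ dependent predictor functions. They obtained the rate $n^{-2/5}$ for its components when a fixed number of scores enter. We determine how much of this result holds when all scores enter, for jointly Gaussian predictors with no finite linear dependence among the scores. Each component is identified up to a polynomial of degree $d$. Up to such a polynomial, a twice continuously differentiable component can be estimated at the rate $n^{-2/5}$, with a normal limit, under standard moment and eigenvalue conditions. The estimator uses at most $d$ estimated scores and needs no smoothness of the other components. The degree cannot be lowered. For $d\ge3$ we construct Brownian motions for which no coefficient of the polynomial is identified, however fast the other components are required to decay. In this example uniform consistency fails even in truncated models whose truncation point grows at any prescribed slow rate. For $d=2$ the quadratic coefficient is identified, but its minimax risk can decay arbitrarily slowly. For a known design, this risk has the order of an averaged return probability of a random walk on the scores.

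*Keywords:* concurvity; functional additive model; functional principal component; identifiability; minimax lower bound; smooth backfitting

## 1. Introduction

Let $X_1,\dots,X_d$ be random functions with functional principal component (FPC) scores $\xi_{jk}$, and let $Y$ be a scalar response. Han, Müller and Park [9] introduced the additive functional score model, in which $E(Y\mid X_1,\dots,X_d)$ is a sum of unknown univariate functions of the $\xi_{jk}$. For one Gaussian predictor the scores are independent, and each component can be estimated by marginal regression (Müller and Yao [13]). Scores of different predictors are usually correlated, so [9] applied the smooth backfitting method of Mammen, Linton and Nielsen [12] to estimated scores. Their Theorem 2 gives the univariate rate $n^{-2/5}$ and a normal limit.

That theorem assumes that only the first $L_j$ scores of $X_j$ enter the regression, with $L_j$ fixed. Since $L_j$ is a tuning parameter, one would like to let it grow, or to dispense with it. We ask how far this is possible.

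Related theory either fixes the number of scores or bounds their dependence uniformly. Jeon and Van Bever [11] extend [9] to general imperfect variables, with finitely many components. Ferrere, Gamboa and Loubes [7] allow a growing number of components when the joint density has bounds that do not depend on the dimension. Wahl [15] allows many and rough nuisance components, given a positive angle between the target space and the nuisance space. For Gaussian covariates, Guo and Zhang [8] show that the stability constant of the additive model equals the smallest eigenvalue of the correlation matrix.

With several predictor functions this eigenvalue can easily tend to zero as the $L_j$ grow. For instance, if two predictors record one continuous process on consecutive days, their common value at midnight gives a linear relation among their scores. Bounds based on the smallest eigenvalue then degenerate.

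We show that for jointly Gaussian predictors, with no finite linear dependence among the scores, the damage to each component is confined to the polynomials of degree at most $d$. Modulo these, the univariate rate is attained with estimated scores and without truncation (Theorems 1 and 3). Our main example shows that the degree $d$ is sharp, even if the design is known (Theorem 2). We also give the minimax risk of each polynomial coefficient, up to constants, for every known Gaussian design (Theorem 4).

Several classical ideas enter the proofs. A sum of $N\ge2$ continuous ridge functions with pairwise nonparallel directions determines its terms up to polynomials of degree $N-2$, as one sees by taking directional differences [3, 5]. That bound is void for infinitely many scores. We use orthogonality to remove almost all scores of a predictor in one step, much as Castelnuovo's argument covers points in general position by few hyperplanes [1, Chapter III]. The orthogonal systems in our example are of the type studied by Clark [4]. Theorem 4 uses the usual pairing of linear estimators with two-point lower bounds [6]. To our knowledge, the sharp degree, the example and the estimator are new.

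Section 2 describes the model and the estimator. The results are stated in Section 3 and proved in Section 4.

## 2. Methodology

### 2.1. The model without truncation

Throughout, $d\ge2$. Each $X_j$ is a square integrable random element of an $L_2$ space, with eigenvalues $\lambda_{j1}\ge\lambda_{j2}\ge\cdots>0$. We work with the standardized scores $Z_{jk}=\xi_{jk}/\lambda_{jk}^{1/2}$ and often write $\alpha$ for $(j,k)$. Let $\mathcal H$ be their closed linear span, with inner product $\langle A,B\rangle=E(AB)$. We assume:

(B1) $\mathbf X=(X_1,\dots,X_d)$ is jointly Gaussian.

(B2) Every finite set of scores has a nonsingular covariance matrix.

Under (B1), condition (B2) says that the joint density condition (A4) of [9] holds for every choice of truncation points.

Let $p$ be the standard normal density and $\|f\|^2=\int f^2p$. The model is

$$E(Y\mid\mathbf X)=f_0+\sum_{j=1}^d\sum_{k=1}^\infty f_{jk}(Z_{jk}),\qquad \int f_{jk}\,p=0,\qquad\sum_{j,k}\|f_{jk}\|^2<\infty,\tag{1}$$

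with $EY^2<\infty$. Each inner series has independent terms and converges in $L_2$. Our target is $f=f_{11}$, and we write $Z=Z_{11}$. Any other component can be treated in the same way.

Let $\mathcal P_m$ be the space of polynomials of degree at most $m$. Let $H_m$ be the Hermite polynomials, normalized by $\|H_m\|=1$, and put $\theta_m=\int fH_m\,p$.

### 2.2. Anchor scores

For each $j\ge2$ such that $X_j$ is not independent of $Z$, fix an index $k_j$ with $r_j=\langle Z,Z_{jk_j}\rangle\ne0$. We call $Z_{jk_j}$ the *anchor* of $X_j$ and set $W_j=Z_{jk_j}/r_j$. If $X_j$ is independent of $Z$, it has no anchor, and we set $W_j=Z$.

Let $\Pi$ be the projection onto the span of the anchors. By (B2) we may define

$$W_1=\frac{Z-\Pi Z}{E(Z-\Pi Z)^2}.$$

Then $\langle Z,W_j\rangle=1$ for all $j$, and

$$\langle Z_\alpha,Z\rangle\prod_{j=1}^d\langle Z_\alpha,W_j\rangle=0\qquad\text{for all }\alpha\ne(1,1).\tag{2}$$

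Indeed, the other scores of $X_1$ are orthogonal to $Z$, and so are the scores of a predictor without an anchor. Every anchor is orthogonal to $W_1$. Every remaining score of $X_j$ is orthogonal to $W_j$.

We put $\Lambda=\prod_jEW_j^2$. This constant depends only on the correlations among $Z$ and the anchors.

### 2.3. Corrected marginal regression

The vector $\mathbf V=(W_1-Z,\dots,W_d-Z)$ is independent of $Z$. For $S\subset\{1,\dots,d\}$, the Wick product $V_S$ is the coefficient of $\prod_{j\in S}t_j$ in the power series of $\exp\{\mathbf t^\top\mathbf V-\operatorname{Var}(\mathbf t^\top\mathbf V)/2\}$. For $0\le\ell\le d$ define

$$U_\ell=\sum_{|S|=\ell}V_S,\qquad g_\ell(u)=E(YU_\ell\mid Z=u).$$

For $d=2$, for example, $U_0=1$, $U_1=V_1+V_2$ and $U_2=V_1V_2-E(V_1V_2)$.

Write $Jg(u)=\int_0^ug$. We will show that $\sum_{\ell=0}^dJ^\ell g_\ell$ equals $f$ modulo $\mathcal P_d$. The term $g_0$ is the marginal regression function of [13]. The integrated terms remove its bias modulo $\mathcal P_d$, and take the place of backfitting.

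We estimate on a compact interval, which we take to be $I=[0,1]$. A pilot sample, consisting of the first $n_0=\lceil n^{9/10}\rceil$ of $n$ independent observations, is used to compute the sample means, eigenvalues and eigenfunctions. As usual, the signs of the estimated and true eigenfunctions are taken to agree. The pilot sample also gives the empirical correlation matrix of the estimated target and anchor scores. Substituting these quantities yields $\hat Z^i$ and $\hat U_\ell^i$ for each of the other $n_1=n-n_0$ observations.

With a kernel $K$ and $K_h=h^{-1}K(\cdot/h)$, let

$$\kappa_{0,u}(z)=\frac{K_h(u-z)}{p(z)},\qquad \kappa_{\ell,u}(z)=\frac{(u-z)^{\ell-1}\,\mathbb I(0\le z\le u)}{(\ell-1)!\,p(z)},\quad 1\le\ell\le d,$$

$$\hat A_\ell(u)=\frac1{n_1}\sum_{i>n_0}Y^i\hat U^i_\ell\,\kappa_{\ell,u}(\hat Z^i),\qquad \hat B(u)=\frac1{n_1}\sum_{i>n_0}\kappa_{0,u}(\hat Z^i).$$

The estimator, with the convention $0/0=0$, is

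$$\hat f(u)=\frac{\hat A_0(u)}{\hat B(u)}+\sum_{\ell=1}^d\hat A_\ell(u).\tag{3}$$

## 3. Theoretical properties

### 3.1. Identification modulo polynomials

**Theorem 1.** *Assume* (1), (B1) *and* (B2). *Then:*

(i) $\sum_{m>d}\theta_m^2\le\Lambda\operatorname{Var}\{E(Y\mid\mathbf X)\}$.

(ii) *There is $q\in\mathcal P_d$ such that $\sum_{\ell=0}^dJ^\ell g_\ell=f+q$ almost everywhere.*

(iii) *If $d=2$ and $E(Y\mid\mathbf X)$ is constant, then $f\in\mathcal P_1$.*

Applied to the difference of two models, part (i) shows that the regression function determines $f$ stably modulo $\mathcal P_d$. The constant does not deteriorate as more scores are included. The result applies even when $X_1$ is a deterministic linear function of the other predictors.

### 3.2. The degree cannot be lowered

Write $\operatorname{dist}_I$ for distance in $L_2(I)$.

**Theorem 2.** *Let $w_k>0$ be any square summable sequence, and let $L_n\to\infty$ be any sequence of positive integers. There are standard Brownian motions $X_1,\dots,X_d$ on $[0,1]$, satisfying* (B1) *and* (B2), *with the following properties.*

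(i) *Let $d^*=d$ if $d\ge3$, and $d^*=1$ if $d=2$. For every centered $q\in\mathcal P_{d^*}$ there are centered $f_{jk}\in\mathcal P_{d^*}$ such that*

$$f_{11}=q,\qquad \|f_{jk}\|=O(w_k),\qquad\sum_{j,k}f_{jk}(Z_{jk})=0\quad a.s.$$

(ii) *Let $\mathcal F_n$ consist of the models* (1) *with independent $N(0,1)$ errors, $f_0=0$, $f_{jk}\in\mathcal P_d$, $f_{jk}=0$ for $k>L_n$, and*

$$\|f_{jk}\|\le w_k\ \text{ for all }j,k\quad(d\ge3),\qquad\qquad\sum_{j,k}\|f_{jk}\|^2\le1\quad(d=2).$$

*Put $\epsilon_n=1$ if $d\ge3$, and $\epsilon_n=L_n^{-1/2}$ if $d=2$. Then, for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{\mathcal F_n}P\bigl\{\operatorname{dist}_I(\tilde f-f,\mathcal P_{d-1})\ge c\,\epsilon_n\bigr\}\ge\frac12.$$

*The infimum is over all estimators, including those that know the law of $\mathbf X$ and the true scores.*

The law of $\mathbf X$ does not depend on $n$. Every member of $\mathcal F_n$ satisfies the distributional conditions (A1′) and (A4)–(A6) of [9], with $L_j=L_n$. Thus there is no rate of growth of the truncation points, however slow, under which these conditions guarantee the rate $n^{-2/5}$ uniformly over such components. This remains so if an arbitrary polynomial of degree $d-1$ is forgiven. For $d\ge3$, no decay condition on the components restores uniform consistency.

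### 3.3. The univariate rate with estimated scores

For the matching positive result we use conditions similar to those of [9].

(B3) The eigenvalues belonging to $Z$ and to the anchors are simple.

(B4) $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$, and $n^{1/5}h\to c_0\in(0,\infty)$.

(B5) $E|Y|^\nu<\infty$ for some $\nu>5/2$. On an open interval containing $I$, the function $f$ is twice continuously differentiable and $E(Y^2\mid Z=\cdot)$ is continuous.

**Theorem 3.** *Assume* (1) *and* (B1)–(B5), *with fixed anchors. Let $q\in\mathcal P_d$ be the nonrandom polynomial of Theorem* 1(ii). *Then $\|\hat f-f-q\|_{L_2(I)}=O_p(n^{-2/5})$, and for each $u\in I$,*

$$n^{2/5}\{\hat f(u)-f(u)-q(u)\}\xrightarrow{d}N\left(\frac{c_0^2}2\,g_0''(u)\int t^2K(t)\,dt,\ \ \frac{\operatorname{Var}(Y\mid Z=u)}{c_0\,p(u)}\int K^2\right).$$

The infinitely many other components may be discontinuous, and none of them is estimated. Their variation contributes to $\operatorname{Var}(Y\mid Z=u)$, and we do not claim that the asymptotic variance is optimal.

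If all eigenvalues are simple and no predictor is independent of $Z$, the anchors can be selected from the pilot sample. Choose $k_j$ to maximize the absolute empirical covariance between $\hat\xi_{11}$ and $\hat\xi_{jk}$. This quantity is consistent for each $k$, and it is at most $(\hat\lambda_{11}\hat\lambda_{jM})^{1/2}$ for all $k\ge M$. Hence, with probability tending to one, the choice lies in a fixed finite set of valid anchors. The leading term in the proof of Theorem 3 does not involve the anchors, so the theorem still holds, with $q$ depending on the choice.

### 3.4. The polynomial part for a given design

Theorem 2 concerns the worst design. For a given one, let $\Gamma_m$ be the operator on $\ell^2$ with entries $\langle Z_\alpha,Z_\beta\rangle^m$. Let $e$ be the unit vector at $(1,1)$, and put

$$\rho_{nm}=\bigl\langle e,(\mathrm{Id}+n\Gamma_m)^{-1}e\bigr\rangle.$$

Let $\mathcal G$ consist of the models (1) with independent $N(0,1)$ errors, $f_0=0$, $\sum_\alpha\|f_\alpha\|^2\le1$ and $E\{E(Y\mid\mathbf X)^4\}\le1$.

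For $d=2$, consider the random walk on the scores that moves from $\alpha$ to $\beta\ne\alpha$ with probability $\langle Z_\alpha,Z_\beta\rangle^2$. These probabilities sum to at most one by Bessel's inequality, and the walk is killed with the remaining probability. Let $\pi_t$ be the probability that the walk started at $(1,1)$ is there at time $t$.

**Theorem 4.** *Assume* (B1), *and let the law of $\mathbf X$ be known. For all $m,n\ge1$,*

$$\frac{3^{-m}}{16}\,\rho_{nm}\le\inf_{\tilde\theta}\sup_{\mathcal G}E(\tilde\theta-\theta_m)^2\le6\cdot3^m\rho_{nm}.$$

*Under* (B2), *$\rho_{nm}\le\Lambda/n$ for $m>d$. If $d=2$, then*

$$\rho_{n2}=\frac1{n+1}\sum_{t=0}^\infty\Bigl(\frac n{n+1}\Bigr)^t\pi_t.$$

With two predictors, the quadratic coefficient therefore has minimax risk $O(n^{-1})$ if and only if the walk is transient at $(1,1)$.

### 3.5. The role of the design conditions

Without (B2) the ambiguity is still finite-dimensional, but its degree nearly doubles.

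**Proposition 1.** *Assume* (1), (B1) *and $|\langle Z,Z_\alpha\rangle|<1$ for all $\alpha\ne(1,1)$. If $E(Y\mid\mathbf X)$ is constant, then $f\in\mathcal P_{2d-2}$. There is such a model with $f=H_{2d-2}$.*

Identification modulo $\mathcal P_d$ also holds for some non-Gaussian predictors. We make no claim about rates in that case.

**Proposition 2.** *Assume* (B2), *and let the support of $\mathbf X$ be an affine subspace of the product $L_2$ space. Suppose that the $f_{jk}$ are continuous and that $\sum_{j,k}f_{jk}(Z_{jk})$ converges at every point of the support to a continuous function. If this function is almost surely constant, then $f\in\mathcal P_d$.*

## 4. Technical details

Below, $C$ denotes a generic constant and $\|\cdot\|_s$ is the $L_s$ norm of a random variable.

### 4.1. Preliminary results

We use two standard facts about Gaussian spaces [10, Chapters 3 and 5]. First, $E\{H_m(A)H_{m'}(B)\}=\langle A,B\rangle^m\,\mathbb I(m=m')$ for unit vectors $A,B\in\mathcal H$. Hence, for $a\in\ell^2$ and $m\ge1$,

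$$\Bigl\|\sum_\alpha a_\alpha H_m(Z_\alpha)\Bigr\|_2^2=\Bigl\|\sum_\alpha a_\alpha Z_\alpha^{\otimes m}\Bigr\|^2=\langle a,\Gamma_ma\rangle.\tag{4}$$

The series converge, and $\Gamma_m$ is bounded, because the $Z_\alpha^{\otimes m}$ form $d$ orthonormal systems. Second, if $F$ is an $L_2$ limit of polynomials of degree at most $m$ in elements of $\mathcal H$, hypercontractivity gives

$$\|F\|_s\le(s-1)^{m/2}\|F\|_2,\qquad s\ge2.\tag{5}$$

We also use the two-point method [14, Chapter 2]. With $N(0,1)$ errors, the Kullback–Leibler divergence between the samples generated by the regression functions $0$ and $F$ is $n\|F\|_2^2/2$. Suppose the two parameter values are at distance $\Delta$ in some seminorm. By Pinsker's inequality, every estimator then satisfies, in one of the two models,

$$P(\text{error}\ge\Delta/2)\ge\tfrac12\bigl(1-\tfrac12\sqrt n\,\|F\|_2\bigr).\tag{6}$$

The next lemma contains the construction behind Theorem 2.

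**Lemma 1.** *Let $b_1\ge10$ and $b_{k+1}\ge4b_k$. There are unit vectors $v_{jk}\in\ell^2$ and nonzero numbers $c_{jk}$, for $1\le j\le d$ and $k\ge1$, such that:*

(a) *$(v_{jk})_{k\ge1}$ is orthonormal for each $j$, and every finite set of the $v_{jk}$ is linearly independent.*

(b) *For every $N\ge1$,*
$$\Bigl\|\sum_{j=1}^d\sum_{k\le N}c_{jk}\,v_{jk}^{\otimes d}\Bigr\|\le2\cdot8^d/b_N.$$

(c) *If $d\ge3$, then $|c_{jk}|\le Cb_k^{-1/2}$. If $d=2$, then $|c_{jk}|=1$ and $|\langle v_{11},v_{2k}\rangle|=O(b_k^{-3/2})$.*

**Proof.** Define the meromorphic functions

$$G(z)=\sum_{l\ge1}\frac{b_l}{b_l^2-z},\qquad\psi(z)=\Bigl(\frac{b_l^{1/2}}{b_l^2-z}\Bigr)_{l\ge1},$$

the second with values in complex $\ell^2$. For real $z\ne z'$ that are not poles,

$$\langle\psi(z),\psi(z')\rangle=\frac{G(z)-G(z')}{z-z'},\qquad\|\psi(z)\|^2=G'(z).\tag{7}$$

On the annulus $b_k^2/2\le|z|\le2b_k^2$ we have $|b_l^2-z|\ge\max(b_l,b_k)^2/4$ for $l\ne k$. Summing geometric series gives, on this annulus,

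$$\sum_{l\ne k}\frac{b_l}{|b_l^2-z|}\le\frac3{b_k},\qquad\sum_{l\ne k}\frac{b_l}{|b_l^2-z|^2}\le\frac{12}{b_k^3}.\tag{8}$$

On its two boundary circles we also have $|b_k^2-z|\ge b_k^2/2$, so there

$$|G(z)|\le5/b_k\le1/2,\qquad\|\psi(z)\|^2\le16/b_k^3.\tag{9}$$

*The roots of $G=j$.* The imaginary part of $G(z)$ has the sign of that of $z$, and $G'>0$ on the real line away from the poles. So the roots of $G=j$ are real and simple. There is at most one to the left of $b_1^2$, and at most one between consecutive poles. By (9), $G(b_k^2/2)\le1/2$, while $G(z)\to\infty$ as $z\uparrow b_k^2$. Hence for each $j\in\{1,\dots,d\}$ there is exactly one root $z_{jk}$ in each interval $(b_k^2/2,b_k^2)$, and there are no others.

By (8), the $k$th term of $G(z_{jk})$ lies in $[1/2,d+1]$. Using (8) once more,

$$\frac1{4b_k}\le G'(z_{jk})\le\frac{(d+1)^2+1}{b_k}.\tag{10}$$

Set

$$v_{jk}=\frac{\psi(z_{jk})}{G'(z_{jk})^{1/2}},\qquad c_{jk}=\frac{G'(z_{jk})^{d/2-1}}{\prod_{j'\ne j}(j-j')}.$$

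*Proof of* (a). Orthonormality follows from (7). Suppose that a finite sum $\sum_\alpha a_\alpha\psi(z_\alpha)$ vanishes. Then the rational function $\sum_\alpha a_\alpha/(x-z_\alpha)$ vanishes at every $x=b_l^2$, and so it vanishes identically. The $z_\alpha$ are distinct, so all $a_\alpha$ are zero.

*Proof of* (b). Consider the tensor-valued meromorphic function

$$\Phi(z)=\frac{\psi(z)^{\otimes d}}{\prod_{j=1}^d\{G(z)-j\}}.$$

At $b_l^2$ the numerator and the denominator both have a pole of order $d$, so the singularity is removable. The only poles of $\Phi$ are therefore the $z_{jk}$, with residues $c_{jk}v_{jk}^{\otimes d}$. The circle $|z|=2b_N^2$ encloses exactly those with $k\le N$. By the residue theorem and (9), the norm in (b) is at most

$$2b_N^2\cdot2^d\,(16/b_N^3)^{d/2}=2\cdot8^d\,b_N^{2-3d/2}\le2\cdot8^d/b_N.$$

*Proof of* (c). The claims about $c_{jk}$ follow from its definition and (10). For $k\ge2$ we have $z_{2k}-z_{11}\ge b_k^2/4$. Then (7) and (10) give $|\langle v_{11},v_{2k}\rangle|\le16\,b_1^{1/2}b_k^{-3/2}$. □

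### 4.2. Proof of Theorem 1

(i) Let $\theta_{\alpha m}=\int f_\alpha H_m\,p$ and $T_m=\sum_\alpha\theta_{\alpha m}Z_\alpha^{\otimes m}$. By (4) and the orthogonality of different degrees,

$$\operatorname{Var}\{E(Y\mid\mathbf X)\}=\sum_{m\ge1}\|T_m\|^2.$$

For $m>d$, (2) gives

$$\bigl\langle T_m,\ Z^{\otimes(m-d)}\otimes W_1\otimes\cdots\otimes W_d\bigr\rangle=\theta_m.$$

Hence $\theta_m^2\le\Lambda\|T_m\|^2$, and we sum over $m>d$.

(ii) Define $\mathcal TF=\sum_{\ell=0}^dJ^\ell E(FU_\ell\mid Z=\cdot)$. Since $U_\ell$ is independent of $Z$,

$$|E(FU_\ell\mid Z)|^2\le E(F^2\mid Z)\,EU_\ell^2.$$

So $\mathcal T$ is continuous from $L_2(P)$ to $L_2[-M,M]$ for every $M$. We have $\mathcal TY=\mathcal TE(Y\mid\mathbf X)$. Also $\mathcal T\{f_0+f(Z)\}=f_0+f$, because $EU_\ell=0$ for $\ell\ge1$. As $\mathcal P_d$ is closed, it suffices to prove that $\mathcal TH_m(Z_\alpha)\in\mathcal P_d$ for all $m\ge1$ and $\alpha\ne(1,1)$.

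Put $a=\langle Z_\alpha,Z\rangle$ and $\gamma_j=\langle Z_\alpha,V_j\rangle$. The Gaussian moment generating function gives

$$E\Bigl[e^{sZ_\alpha-s^2/2}\,e^{\mathbf t^\top\mathbf V-\operatorname{Var}(\mathbf t^\top\mathbf V)/2}\Bigm|Z=u\Bigr]=e^{sau-s^2a^2/2}\,e^{s\sum_jt_j\gamma_j}.$$

Recall that $e^{su-s^2/2}=\sum_ms^mH_m(u)/\sqrt{m!}$ and $H_m'=\sqrt m\,H_{m-1}$. Comparing coefficients, we obtain for $|S|=\ell\le m$

$$E\{H_m(Z_\alpha)V_S\mid Z=u\}=a^{m-\ell}H_m^{(\ell)}(u)\prod_{j\in S}\gamma_j.$$

The left side is zero for $\ell>m$. If $m\le d$, every term of $\mathcal TH_m(Z_\alpha)$ is thus in $\mathcal P_d$. If $m>d$, we use that $J^\ell H_m^{(\ell)}-H_m\in\mathcal P_d$ for $\ell\le d$. Modulo $\mathcal P_d$ this gives

$$\mathcal TH_m(Z_\alpha)\equiv H_m\sum_Sa^{m-|S|}\prod_{j\in S}\gamma_j=H_m\,a^{m-d}\prod_{j=1}^d(a+\gamma_j).$$

Since $a+\gamma_j=\langle Z_\alpha,W_j\rangle$, the right side vanishes by (2).

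(iii) By (i) it remains to show that $\theta_2=0$. Contracting the identity $T_2=0$ with $Z$ gives

$$\theta_2Z=-\sum_k\theta_{(2,k)2}\,\langle Z,Z_{2k}\rangle Z_{2k}.$$

Taking the inner product with $Z_{2k}$ shows that $\theta_{(2,k)2}=-\theta_2$ whenever $\langle Z,Z_{2k}\rangle\ne0$. If $\theta_2\ne0$, square summability allows only finitely many such $k$. The display then contradicts (B2). □

### 4.3. Proof of Theorem 2

Apply Lemma 1 with $b_k$ so large that $b_k\ge w_k^{-2}$, and that $b_k\ge n$ for each of the finitely many $n$ with $L_n\le k$. In particular $b_{L_n}\ge n$. With independent standard normal variables $N_l$, put

$$Z_{jk}=\sum_lv_{jk}(l)N_l,\qquad X_j(t)=\sum_k\frac{\sqrt2\sin\{(k-\frac12)\pi t\}}{(k-\frac12)\pi}\,Z_{jk}.$$

By Lemma 1(a), each $X_j$ is a standard Brownian motion whose standardized scores are the $Z_{jk}$, and (B1) and (B2) hold.

(i) Fix $1\le m\le d^*$ and put $a_{jk}=c_{jk}\langle v_{jk},v_{11}\rangle^{d-m}/c_{11}$, with $0^0=1$. Then $a_{11}=1$, and $a_{jk}=O(w_k)$ by Lemma 1(c). Contract the tensor in Lemma 1(b) with $v_{11}^{\otimes(d-m)}$ and let $N\to\infty$. This gives $\sum a_{jk}v_{jk}^{\otimes m}=0$. By (4), $\sum a_{jk}H_m(Z_{jk})=0$ almost surely. Taking linear combinations over $m$ proves (i).

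(ii) Compare the zero model with the model $f_{jk}=t_nc_{jk}H_d\,\mathbb I(k\le L_n)$. Here $t_n$ is a small positive constant if $d\ge3$, and $t_n=(2L_n)^{-1/2}$ if $d=2$. Both models lie in $\mathcal F_n$ by Lemma 1(c).

By (4) and Lemma 1(b), the second regression function has $L_2$ norm at most $C/b_{L_n}\le C/n$. In the seminorm $\operatorname{dist}_I(\cdot,\mathcal P_{d-1})$, the two targets are at distance

$$t_n|c_{11}|\operatorname{dist}_I(H_d,\mathcal P_{d-1}),$$

which is a fixed positive multiple of $\epsilon_n$. The claim follows from (6). □

### 4.4. Proof of Theorem 3

Call a random function *negligible* if it is $o_p(n^{-2/5})$ both at each fixed $u\in I$ and in $L_2(I)$. Let $A_\ell^*$ and $B^*$ be the versions of $\hat A_\ell$ and $\hat B$ that use the true $Z^i$ and $U^i_\ell$. The errors $\hat Z^i-Z^i$ involve scores that also enter the response, so their effect on the mean of $\hat A_0$ needs a separate argument.

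*Decomposition of the regression function.* Write $E(Y\mid\mathbf X)$ as $f_0+f(Z)$ plus at most $2d-1$ terms $F$. One term collects the other components of $X_1$. For each $j\ge2$, one term is the component of the anchor, if there is one, and one collects the remaining components of $X_j$.

Each $F$ is measurable with respect to a closed subspace $\mathcal H'\subset\mathcal H$ whose projection $\Pi'$ satisfies $\|\Pi'Z\|_2<1$. Indeed, $\|\Pi'Z\|_2^2$ is zero, or equals $r_j^2<1$, or is at most $1-r_j^2<1$. Given $\mathcal H'$, the score $Z$ is normal with mean $\Pi'Z$ and standard deviation $\sigma>0$. Therefore

$$E(F\mid Z=z)\,p(z)=E\bigl[F\,\sigma^{-1}p\{(z-\Pi'Z)/\sigma\}\bigr],$$

which is infinitely differentiable in $z$. Thus $g_0$ is twice continuously differentiable near $I$.

*Errors from the pilot sample.* The pilot means, covariance operators and cross-covariance operators have errors $O_p(n_0^{-1/2})$. By (B3) and the standard perturbation bounds [2, Lemmas 4.2 and 4.3], so do the eigenvalues, eigenfunctions and score correlations that we use. Each $U_\ell$ is a polynomial of degree at most $d$ in the target and anchor scores. Its coefficients are smooth functions of their correlation matrix near the true value.

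Since $n_0^{-1/2}\le n^{-0.45}$, with probability tending to one the pilot sample is such that, for a new observation,

$$\|\hat Z-Z\|_2\le\eta,\qquad\max_\ell\|\hat U_\ell-U_\ell\|_2\le\eta,\qquad\eta=n^{-0.44}.$$

We condition on such a pilot sample; the bounds below are uniform over it. Then $\hat Z$ is a constant plus an element of $\mathcal H$. Put $\delta=n^{-0.43}$ and

$$\mathcal E=\bigl\{|\hat Z-Z|\le\delta,\ \max_\ell|\hat U_\ell-U_\ell|\le\delta,\ \max_\ell|U_\ell|\le n^{0.01}\bigr\}.$$

By (5) and Markov's inequality, $P(\mathcal E^c)=O(n^{-M})$ for every $M$. So with probability tending to one, all $n_1$ observations satisfy $\mathcal E$.

*The integrated terms.* Let $\ell\ge1$. The function $\kappa_{\ell,u}$ is bounded, and it is Lipschitz apart from jumps at $0$ and $u$, uniformly in $u\in I$. On $\mathcal E$,

$$\bigl|Y\hat U_\ell\kappa_{\ell,u}(\hat Z)-YU_\ell\kappa_{\ell,u}(Z)\bigr|\le Cn^{0.01}|Y|\bigl\{\delta+\mathbb I(|Z|\le\delta)+\mathbb I(|Z-u|\le\delta)\bigr\}.$$

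By (B5), the sample average of the right side has mean $O(n^{-0.42})$ and variance $o(n^{-1})$, uniformly in $u$. Hence $\hat A_\ell-A^*_\ell$ is negligible.

Cauchy's formula for repeated integrals gives $EA_\ell^*=J^\ell g_\ell$. Also $\operatorname{Var}A_\ell^*(u)=O(n^{-1})$ uniformly, since $E(YU_\ell)^2<\infty$ by Hölder's inequality. It follows that $\hat A_\ell-J^\ell g_\ell$ is negligible.

*The kernel term.* Write $\kappa=\kappa_{0,u}$ and $D=Y\{\kappa(\hat Z)-\kappa(Z)\}$. On $\mathcal E$,

$$|D|\le C|Y|\,\delta h^{-2}\,\mathbb I(|Z-u|\le2h).$$

So the sample average of $D\,\mathbb I_{\mathcal E}$ has variance $O(n^{-1}\delta^2h^{-3})=o(n^{-4/5})$. Its mean differs from $ED$ by at most $Ch^{-1}\|Y\|_2P(\mathcal E^c)^{1/2}$. We now show that $ED=O(\delta)$ uniformly in $u$, replacing $Y$ by $E(Y\mid\mathbf X)$ and using the decomposition above.

Consider a term $F$. Given $\mathcal H'$, both $Z$ and $\hat Z$ are normal. Their conditional standard deviations are nonrandom and differ by at most $\eta$. Their conditional means differ by a variable of $L_2$ norm at most $\eta$. When the standard deviation is bounded below, the normal density is Lipschitz in its mean and standard deviation, uniformly in its argument. Hence

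$$\bigl|E[F\{\kappa(\hat Z)-\kappa(Z)\}]\bigr|\le C\eta\,\|F\|_2\int|\kappa|=O(\eta).\tag{11}$$

Next let $\bar f=f_0+f$, which is Lipschitz near $I$. Splitting according to $\mathcal E$ and using $E\kappa(\hat Z)\le C$, we get

$$E\{\bar f(Z)\kappa(\hat Z)\}=E\{(\bar f\kappa)(\hat Z)\}+O(\delta).$$

Apply (11) with $F=1$, $\mathcal H'=\{0\}$ and $\bar f\kappa$ in place of $\kappa$. This shows that the right side is $E\{(\bar f\kappa)(Z)\}+O(\delta)$.

Thus $ED=O(\delta)$, and $\hat A_0-A_0^*$ is negligible. The case $Y\equiv1$ shows that $\hat B-B^*$ is negligible too.

*The denominator.* We have $EB^*=1$ and $\operatorname{Var}B^*=O(n^{-4/5})$ uniformly on $I$. Hence $\|\hat B-1\|_{L_2(I)}=O_p(n^{-2/5})$. Moreover,

$$\|\hat B'\|_{L_2(I)}\le C\|K_h'\|_{L_2(\mathbb R)}=O(n^{3/10}).$$

The inequality $\sup_I\chi^2\le\|\chi\|_{L_2(I)}^2+2\|\chi\|_{L_2(I)}\|\chi'\|_{L_2(I)}$, applied to $\chi=\hat B-1$, gives $\sup_I|\hat B-1|=o_p(1)$.

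*Conclusion.* By Theorem 1(ii) and the preceding steps, $\hat f-f-q$ differs by a negligible function from $S_n/\hat B$, where

$$S_n(u)=\frac1{n_1}\sum_{i>n_0}\{Y^i-g_0(u)\}\frac{K_h(u-Z^i)}{p(Z^i)}.$$

Uniformly on $I$,

$$ES_n(u)=\frac{h^2}2g_0''(u)\int t^2K(t)\,dt+o(h^2),$$

$$\operatorname{Var}S_n(u)=\frac1{nh}\Bigl\{\frac{\operatorname{Var}(Y\mid Z=u)}{p(u)}\int K^2+o(1)\Bigr\}.$$

This proves the $L_2$ rate. The summands of $n^{2/5}S_n(u)$ are bounded by $Cn^{-2/5}(|Y^i|+1)$. The Lindeberg sum is therefore $O(n^{1/5-2(\nu-2)/5})$, which tends to zero because $\nu>5/2$. The normal limit follows. □

### 4.5. Proof of Theorem 4

Write $\rho=\rho_{nm}$, $x=(\mathrm{Id}+n\Gamma_m)^{-1}e$ and $F=\sum_\alpha x_\alpha H_m(Z_\alpha)$. By (4),

$$x_{11}=\rho=\|x\|^2+n\|F\|_2^2.\tag{12}$$

For the upper bound take $\tilde\theta=\sum_{i=1}^nY^iF^i$, where $F^i$ is $F$ evaluated at the $i$th observation. Its mean is

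$$\langle\theta_{\cdot m},n\Gamma_mx\rangle=\theta_m-\langle\theta_{\cdot m},x\rangle,$$

so its squared bias is at most $\|x\|^2$. On $\mathcal G$ we have $\|Y\|_4^2\le(1+3^{1/4})^2<6$. By (5), the variance is at most $n\|Y\|_4^2\|F\|_4^2\le6\cdot3^mn\|F\|_2^2$. Now use (12).

For the lower bound compare the zero model with the model $f_\alpha=3^{-m/2}\rho^{-1/2}x_\alpha H_m$. By (12) and (5), the latter belongs to $\mathcal G$, and its regression function has $L_2$ norm at most $n^{-1/2}$. The two values of $\theta_m$ differ by $\Delta=3^{-m/2}\rho^{1/2}$. By (6), the maximal risk is at least $\Delta^2/16$.

For $m>d$, Theorem 1(i) applied to $F$ gives $\rho^2\le\Lambda\|F\|_2^2\le\Lambda\rho/n$.

Finally, let $d=m=2$. Then $\Gamma_2=\mathrm{Id}+Q$, where $Q$ is the transition matrix of the walk. It is symmetric and substochastic, so $\|Q\|\le1$. Each step changes the predictor, so reversing the signs of the coordinates with $j=2$ turns $Q$ into $-Q$ and fixes $e$. Hence

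$$\rho_{n2}=\bigl\langle e,\{(n+1)\mathrm{Id}-nQ\}^{-1}e\bigr\rangle,$$

and the Neumann series gives the stated formula. □

### 4.6. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** For each $j\ge2$ we choose two elements of $\mathcal H$, neither orthogonal to $Z$, such that every score of $X_j$ is orthogonal to one of them.

- If at least two scores of $X_j$ are correlated with $Z$, take two of these.
- If only $Z_{jk}$ is, take $Z-\langle Z,Z_{jk}\rangle Z_{jk}$ twice.
- If none is, take $Z$ twice.

With these $2d-2$ elements in place of $W_1,\dots,W_d$, identity (2) holds. The proof of Theorem 1(i) then gives $\theta_m=0$ for $m>2d-2$.

For sharpness, let $v_s=(\cos\omega_s,\sin\omega_s)$ with $\omega_s=\pi s/(2d)$, for $0\le s<2d$. For $x\in\mathbb R^2$, the function $\omega\mapsto(x_1\cos\omega+x_2\sin\omega)^{2d-2}$ is a linear combination of the $e^{2il\omega}$ with $|l|<d$. For such $l$ we have $\sum_s(-1)^se^{2il\omega_s}=0$. Hence

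$$\sum_{s=0}^{2d-1}(-1)^sv_s^{\otimes(2d-2)}=0.$$

Let $Z_{j1}$ and $Z_{j2}$ be the projections of one standard bivariate normal vector on the orthogonal directions $v_{j-1}$ and $v_{j-1+d}$. Take all further scores independent of these and of each other. By (4), the components $f_{j1}=(-1)^{j-1}H_{2d-2}$ and $f_{j2}=(-1)^{j-1+d}H_{2d-2}$ give the zero regression function. □

**Proof of Proposition 2.** The construction in Section 2.2 uses only covariances if "independent" is read as "uncorrelated". So (2) holds. By continuity, the sum is constant on the whole support.

For $W\in\mathcal H$, translation by $tE\{(\mathbf X-E\mathbf X)W\}$ preserves the support, which is a closed affine space. It adds $t\langle Z_\alpha,W\rangle$ to the score $Z_\alpha$. Apply to the sum the $d+1$ commuting difference operators given by these translations for $W=Z,W_1,\dots,W_d$. By (2), they annihilate every term except $f(Z)$.

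Thus the $(d+1)$th difference of $f$ with step $t$ vanishes on $\mathbb R$, for every $t$. By Fréchet's characterization of polynomials, a continuous function with this property belongs to $\mathcal P_d$. □
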